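# A Two-State Proof of the Three-Window Theorem for AI Interventions in Frictionful Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

An AI agent that helps a person through a long and effortful task must decide when an intervention is worth its cost. For *chainworld* humans, Nofshin et al. (2024) state that the optimal AI policy has *three windows*: it abstains, then intervenes, then abstains again. They also state that chainworlds express every such policy. In this paper, we give shorter proofs of both results. The first rests on two inequalities between neighboring states, and the second on one indifference equation.

The first result needs a correction: it is false as printed, and we give a counterexample with four progress states. We prove it whenever the intervention costs avoid an explicit interval, and show that it can fail at every cost in the interior of that interval. The interval is empty under the assumption implicit in the original proof, and under the AI rewards of the original experiments.

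**Keywords:** Reinforcement learning; Behavioral interventions; Threshold policies; MDP equivalence

## 1 Introduction

Consider a patient in physical therapy (PT) whose app can send a costly prompt each day. Far from recovery, prompts are ineffective or too many would be needed. Close to recovery, the patient exercises unprompted. We therefore expect the app to prompt during one contiguous stretch of the patient's progress.

Nofshin et al. [1] formalize this expectation in Behavior Model Reinforcement Learning (BMRL), where an AI agent temporarily changes the parameters of a human's Markov Decision Process (MDP). Their main result has two parts. Theorem 5.4 of [1] gives the optimal AI policy for a chainworld human in three-window form. Theorem 5.5 is the converse: any human with a three-window AI policy can be replaced by a chainworld.

The proof of Theorem 5.4 treats three regions of the chain separately and compares closed-form policy values. It takes for granted that the AI either leads the human to the goal or gives up. However, the AI has a third option, which is to *stall*: it can pay to postpone disengagement without ever reaching the goal.

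In this paper, we prove the theorem by examining this third option directly. A policy can depart from the three-window form only by making the human work in one state and rest in the next. We show that neither state is then worth more than a constant $L$. In the case treated by the original proof, doing nothing is already worth $L$, so such a policy is ruled out. This argument needs no formula for the value of the goal and no induction over value iterates. It also proves that the AI's threshold exists, which [1] assumes.

Theorem 5.4 cannot be proved for all the parameters that [1] allows, because stalling is sometimes strictly optimal (Section 5). Our Theorem 1 has the same conclusion, under a condition on costs that is sharp up to an endpoint. Our Theorem 2 is the converse, and it needs no condition on costs.

## 2 Related Works

*Chain models of behavior change.* Shin et al. [2] modeled a mobile health user as a planner on a chain and observed windows in the app's policy. Nofshin et al. [1] added loss of progress and stated the theorems studied here. Theirs are the only earlier proofs we know. The model, the thresholds and the comparison of goal and disengagement values are from [1]. So is the idea of realizing thresholds in a deterministic chain. We use none of their results.

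*Monotone optimal policies.* Threshold policies are classical in the control of random walks and queues [3]. They are often obtained by showing that value iteration preserves a structural property [4]. Stidham and Weber [5] instead exploit transitions that cannot skip states, as we do. In our setting, this feature confines the argument to two states. To treat general costs, we subtract a baseline value function, as in potential-based shaping [6].

## 3 The Chainworld Model of AI Interventions

### 3.1 Human agent

A chainworld has progress states $s_0,\dots,s_{N-1}$, a goal $s_N=s_g$ and a disengagement state $s_d$. The last two end the episode, with terminal values $r_g>0$ and $r_d>0$. The human has discount $\gamma_h$ and two actions.

- **Work.** The human receives $r_b<0$, advances one state with probability $p_g$, and otherwise stays.
- **Rest.** At $s_n$ with $n\ge1$, the human disengages with probability $p_d$, falls back one state with probability $p_\ell$ (receiving $r_\ell<0$), and otherwise stays. At $s_0$, the human disengages with probability $p_{d0}\ge p_d$ and otherwise stays.

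The AI may do nothing (action $0$), raise the human's discount for one step ($a_\gamma$), or lighten the burden for one step ($a_b$).

**Definition 1 (Human thresholds).** The thresholds $t^0,t^\gamma,t^b\in\{-1,\dots,N-1\}$ are such that, under the corresponding AI action $a$, the human works at $s_n$ exactly when $n>t^a$. We write $t^{\min}$ for their minimum.

The value $-1$ describes a human who works everywhere. The existence of thresholds is a hypothesis of the theorem in [1], and of ours. Appendix A.3 shows that it holds whenever the modified discount is below $1$ and the modified $r_b$ is at most $0$.

### 3.2 AI agent

The AI has discount $\beta\in[0,1)$ and terminal values $R_g>0$ and $R_d\le0$. Action $a$ costs $c(a)$, where $c(0)=0$ and both interventions have positive cost. The human's previous action affects neither rewards nor transitions, so we omit it from the AI's state.

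We use only the basic facts about finite discounted MDPs [7, Ch. 6]. The optimal value $V$ is the unique solution of Bellman's equation, and a policy that always attains the maximum in that equation is optimal. Any function that the Bellman operator does not increase is an upper bound on $V$.

To break ties, we list the actions by increasing cost, fixing either order if the interventions cost the same. *The* optimal policy takes the first optimal action on the list. Let $V^0$ be the value of always taking action $0$. If action $0$ is not optimal at $s$, then $V(s)>Q(s,0)\ge V^0(s)$. Hence

$$V(s)>V^0(s)\quad\text{wherever the optimal policy intervenes.}\tag{1}$$

We write $V_n=V(s_n)$ and name three more AI values.

- $G_n$, for $n>t^{\min}$, is the value of always taking the cheapest action that makes the human work.
- $D_n$ is the value if the AI pays nothing and the human rests forever. Thus $V^0_n=D_n$ for $n\le t^0$.
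- $L$ is the solution of $L=\beta\big(p_dR_d+(1-p_d)L\big)$.

Subtracting the equation for $L$ from the one-step equation for $D_n$ gives, for $n\ge1$,

$$D_n-L=\mu\,(D_{n-1}-L),\qquad \mu=\frac{\beta p_\ell}{1-\beta(1-p_d-p_\ell)}\in[0,1).\tag{2}$$

We call the problem **flat** if $D_n=L$ for all $n$. This holds if $p_{d0}=p_d$ or if $R_d=0$.

The proof in [1, App. B.1] assigns the value $L$ to disengagement at every state, so it implicitly assumes flatness. The experiments of [1] are flat for every chainworld. They use $\beta=0.99$, terminal values $1$ and $-50$, and step rewards $-1$ with an intervention and $-0.5$ without. Adding $0.5$ to each step reward and $50$ to each terminal value raises every return by exactly $50$. The result is our model with $R_d=0$.

## 4 Theoretical Analysis: Why Is There a Single Intervention Window?

### 4.1 Optimal AI policies

Say that a policy **turns** at $n$ if it makes the human work at $s_n$ and rest at $s_{n+1}$, where $n+1<N$. The following lemma holds in every chainworld.

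**Lemma 1 (Two states).** If the optimal policy turns at $n$, taking action $a$ at $s_n$, then

$$-\frac{c(a)}{1-\beta}\le V_{n+1}\qquad\text{and}\qquad V_n\le V_{n+1}\le L.$$

In a flat problem, (1) says that the AI intervenes only in states worth more than $L$. So it cannot intervene at a turn. To cover the other problems, we identify the costs at which it might.

**Definition 2 (Stalling).** Let

$$B_n=\beta\big(p_gD_{n+1}+(1-p_g)D_n\big)-D_n,\qquad B_\infty=-(1-\beta)L.$$

Intervention $a$ *can stall* if $B_\infty\le c(a)<B_n$ for some $n>t^a$.

Here $B_n$ is the AI's gain from one step of work at $s_n$ followed by permanent rest. In a flat problem $B_n=B_\infty$, so no intervention can stall.

**Theorem 1 (Chainworld AI policies).** Suppose that the problem is flat or, more generally, that neither intervention can stall. Then there is a threshold $t_{AI}\in[t^{\min},t^0]$ such that, for $t^{\min}<n\le t^0$, we have $G_n>D_n$ exactly when $n>t_{AI}$. The optimal AI policy is

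$$
\pi^*(s_n)=\begin{cases}
0, & n\le t^{\min}\\
0, & t^{\min}<n\le t_{AI}\\
a_\gamma, & \max\{t_{AI},t^\gamma\}<n\le t^0\\
a_b, & \max\{t_{AI},t^b\}<n\le t^0\\
0, & n>t^0,
\end{cases}\tag{3}
$$

where the cheaper intervention is used if both apply.

The proofs of Lemma 1 and Theorem 1 are in Appendix A. Equation (3) is the policy of [1, Theorem 5.4].

### 4.2 Humans that are equivalent to a chainworld

Let $\bar\Pi$ be the set of policies of the form (3), for arbitrary integer thresholds. Window 2 of such a policy consists of the states where it intervenes. Window 3 consists of the states with $n>t^0$. We make precise the description in [1] that the human performs the behavior in these two windows.

**Definition 3 (Three-window human).** A finite human MDP $\mathcal M_h$ *has AI policy* $\pi\in\bar\Pi$ if there is a map $f$ from its states to the chain such that:

- $f$ sends the goal and disengagement states, and no others, to $s_g$ and $s_d$ respectively;
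- the optimal AI policy for $\mathcal M_h$ is $\pi\circ f$;
- under that policy, in windows 2 and 3, the value of $f$ stays fixed or advances one state at each step.

As in [1], $\mathcal M_h\equiv\mathcal M_\theta$ means that the two optimal AI policies agree under the state map. The action map of [1] plays no role, since the policies ignore the human's previous action.

**Theorem 2 (Chainworld equivalence class).**

(a) Every triple $t^0,t^\gamma,t^b$ with $t^\gamma,t^b\le t^0$ arises from a chainworld with $p_g=p_d=p_{d0}=1$. If interventions may have a negative effect, every triple does.

(b) If $\mathcal M_h$ has an AI policy in $\bar\Pi$, then $\mathcal M_h\equiv\mathcal M_\theta$ for some chainworld $\mathcal M_\theta$, with the same AI rewards and discount.

The proof is in Appendix B. Part (a) is the statement to which [1] reduces its Theorem 5.5. Part (b) also checks that the AI is willing to pay for the whole window in the new chainworld.

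## 5 Robustness: When Do Three Windows Fail?

**The theorem is false without a condition on costs.** Take $N=4$, $p_g=p_\ell=p_{d0}=1$ and $p_d=0$. Give the human $\gamma_h=1/2$ and $(r_g,r_d,r_\ell,r_b)=(32,4,-1,-40)$, and let $a_b$ raise $r_b$ to $-1$.

Without $a_b$, working is worth at most $-8$ and resting at least $-3$, whatever the discount. So $t^0=t^\gamma=3$. Under $a_b$, the human's optimal values are $(2,\,9/4,\,13/2,\,15)$, and resting is optimal only at $s_0$. So $t^b=0$.

Give the AI $\beta=1/2$, $R_g=10$, $R_d=-36$, and cost $6$ for each intervention. The first three rows below verify Bellman's equation. Action $a_\gamma$ is always $6$ worse than action $0$.

| | $s_0$ | $s_1$ | $s_2$ | $s_3$ |
|---|---|---|---|---|
| $Q(s_n,0)$ | $-18$ | $-9$ | $-4$ | $-2$ |
| $Q(s_n,a_b)$ | $-24$ | $-8$ | $-13/2$ | $-1$ |
| $V_n$ | $-18$ | $-8$ | $-4$ | $-1$ |
| $D_n$ | $-18$ | $-9$ | $-9/2$ | $-9/4$ |
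| $G_n$ | n/a | $-37/4$ | $-13/2$ | $-1$ |

The AI threshold exists and equals $2$, so (3) prescribes $(0,0,0,a_b)$. However, the unique optimal policy is $(0,a_b,0,a_b)$, which has two separate intervention windows. The AI cycles the human between $s_1$ and $s_2$ to keep them away from $s_0$. As Theorem 1 requires, $a_b$ can stall: $B_\infty=0\le6<27/4=B_1$.

**The excluded interval is sharp up to its left endpoint.**

**Proposition 1.** Fix $\beta$, $R_g$, $R_d$ and transition probabilities with $p_g>0$. Suppose both interventions cost $c$, where $B_\infty<c<B_m$ for some $m$. Then there is a chainworld with these probabilities in which (3) is not optimal for any choice of $t_{AI}$.

**Three windows remain nearly optimal far from $s_0$.**

**Proposition 2.** In any chainworld, let $\hat\pi$ be the policy given by Theorem 1 after replacing $p_{d0}$ with $p_d$ and keeping the human thresholds. In the original chainworld, $\hat\pi$ is optimal from every state where it makes the human work. From any other state $s_n$, it loses at most $\mu^n(L-D_0)$.

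Both proofs are in Appendix C.

## 6 Conclusion and Future Work

We derived the three-window theorem from a comparison of two neighboring states, and its converse from one equation. The same comparison locates the exception to the theorem: when early states are especially risky, the AI may pay only to delay disengagement. A designer who wants three windows for every chainworld can value disengagement the same as permanent inactivity, which means setting $R_d=0$.

We did not describe the optimal policy when stalling pays. We also kept the assumption that interventions last for one step. Lasting effects would enlarge the state space and may need a different argument.

## References

[1] E. Nofshin, S. Swaroop, W. Pan, S. Murphy, and F. Doshi-Velez. Reinforcement learning interventions on boundedly rational human agents in frictionful tasks. *AAMAS*, 2024. arXiv:2401.14923.

[2] E. Shin, S. Swaroop, W. Pan, S. Murphy, and F. Doshi-Velez. Modeling mobile health users as reinforcement learning agents. arXiv:2212.00863, 2022.

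[3] R. Serfozo. Optimal control of random walks, birth and death processes, and queues. *Advances in Applied Probability* 13(1):61–83, 1981.

[4] G. Koole. Monotonicity in Markov reward and decision chains: Theory and applications. *Foundations and Trends in Stochastic Systems* 1(1):1–76, 2006.

[5] S. Stidham Jr. and R. R. Weber. Monotonic and insensitive optimal policies for control of queues with undiscounted costs. *Operations Research* 37(4):611–625, 1989.

[6] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

[7] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

## A AI Policies for Chainworld Humans

### A.1 Proof of the two-state lemma

Repeating $a$ from $s_{n+1}$ keeps the human working, so $V_{n+1}\ge-c(a)/(1-\beta)$. Substituting this bound on $-c(a)$ into Bellman's equation at $s_n$ gives

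$$V_n=-c(a)+\beta\big(p_gV_{n+1}+(1-p_g)V_n\big)\le V_{n+1}+\beta(1-p_g)(V_n-V_{n+1}).$$

Hence $V_n\le V_{n+1}$. Bellman's equation at $s_{n+1}$ then gives

$$V_{n+1}\le\beta\big(p_dR_d+p_\ell V_n+(1-p_d-p_\ell)V_{n+1}\big)\le\beta\big(p_dR_d+(1-p_d)V_{n+1}\big).$$

Hence $V_{n+1}\le L$. ∎

### A.2 Proof that the optimal policy has three windows

We prove Theorem 1.

**The human rests only at states $n\le t^0$.** If $\pi^*$ lets the human rest at $s_n$, the chain started there never passes $s_n$, so $V_n\le0$. If $n>t^0$, then $V_n^0\ge0$, and (1) forces $\pi^*(s_n)=0$. But that action makes the human work.

**The policy never turns.** Suppose it turns at $n$ with action $a$. Then $n<t^0$, so $a\ne0$, and (1) gives $V_n>D_n$. Lemma 1 gives $V_n\le L$. In a flat problem, this is already a contradiction.

For a general problem, put $U=V-D$, so that $U_n>0$. Subtracting the equation for $D_{n+1}$ from Bellman's equation at $s_{n+1}$ gives $U_{n+1}\le\mu U_n\le U_n$. Therefore

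$$U_n=B_n-c(a)+\beta\big(p_gU_{n+1}+(1-p_g)U_n\big)\le B_n-c(a)+\beta U_n,$$

so $c(a)<B_n$. Lemma 1 gives $c(a)\ge B_\infty$. Thus $a$ can stall, contrary to the hypothesis.

**The policy is (3).** Since there is no turn, the human rests exactly at the states $n\le t$, for some $t\in[t^{\min},t^0]$. Actions that induce the same behavior differ only in cost. So $\pi^*$ takes action $0$ for $n\le t$, where $V_n=D_n$. It takes the cheapest action that induces work for $n>t$, where $V_n=G_n$.

It follows that $G_n\le V_n=D_n$ for $t^{\min}<n\le t$. By (1), $G_n=V_n>D_n$ for $t<n\le t^0$. Thus $t_{AI}=t$. ∎

### A.3 Proof that human thresholds exist

Suppose the human has discount $\gamma<1$ and $r_b\le0$, and rests when indifferent. Let $H$ be the human's optimal value, and let

$$L_h=\frac{p_\ell r_\ell+\gamma p_dr_d}{1-\gamma+\gamma p_d}.$$

If the human turns at $n$, the two displays of A.1 apply with cost $-r_b$, terminal value $r_d$ and the extra resting reward $p_\ell r_\ell$. They give $H_n\le H_{n+1}\le L_h$.

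Resting forever from $s_0$ is worth $\gamma p_{d0}r_d/(1-\gamma+\gamma p_{d0})\ge L_h$. As in (2), its value at each later state is a weighted average of $L_h$ and its value at the preceding state. So resting forever is worth at least $L_h$ everywhere. As in (1), working at $s_n$ then requires $H_n>L_h$, a contradiction. ∎

## B Proof That Chainworlds Express Every Three-Window Policy

We prove Theorem 2.

**One equation places any threshold.** Take $p_g=p_d=p_{d0}=1$, $p_\ell=0$, $r_g=N+2$, any $r_\ell<0$, and for now $r_d=0$. Consider a human with discount $\gamma\in(0,1)$ and $r_b=-b<0$, who is $k$ steps from the goal. Resting now is worth $0$, and working before resting is worse. Working to the goal is worth

$$\gamma^k\big(r_g-bS_k(\gamma)\big),\qquad S_k(\gamma)=\gamma^{-1}+\dots+\gamma^{-k}.$$

Since $S_k$ increases with $k$, the human has threshold $t$ whenever

$$b\,S_{N-t}(\gamma)=r_g.\tag{4}$$

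With $b=1$, equation (4) has a unique solution $\gamma\in(0,1)$, because $S_{N-t}$ falls continuously from $\infty$ to $N-t<r_g$. Solve it with $t=t^0$ to get $\gamma_h$, and with $t=t^\gamma$ to get the discount under $a_\gamma$. Then fix $\gamma=\gamma_h$ and solve for $b$ with $t=t^b$ to get the burden under $a_b$. Lowering $t$ raises the solution $\gamma$ and lowers the solution $b$, so the effects have the required signs.

Finally, a small $r_d>0$ turns each tie into a strict preference for rest and preserves all other preferences. An intervention with zero effect can then be given a small positive effect without moving its threshold. This proves (a).

**The AI pays for the whole window.** Let $\mathcal M_h$ have AI policy $\pi\in\bar\Pi$. For each intervention $a$, replace $t^a$ by $\min\{t^0,\max\{t^a,t_{AI}\}\}$, and realize these thresholds by (a). In the resulting chainworld, $\pi$ takes the cheapest action that induces work wherever one exists, and takes $0$ elsewhere. The problem is flat, with $D_n=\beta R_d$. By Theorem 1, it suffices to show that $G_n>\beta R_d$ whenever $f(s)=s_n$ lies in window 2.

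In $\mathcal M_h$, doing nothing from $s$ is worth at least $\beta R_d$. So $V(s)>\beta R_d$ by (1).

Now regard the goal as paying $(1-\beta)R_g$ at every step forever. On windows 2 and 3 and the goal, the step reward under $\pi$ is then nondecreasing in progress. After $k$ steps from $s$, progress in $\mathcal M_h$ lies between $n$ and $\min\{n+k,N\}$. The chainworld attains this upper bound at every step. Hence $G_n\ge V(s)>\beta R_d$, which proves (b). ∎

## C Proofs of the Robustness Results

### C.1 Proof of Proposition 1

Take $N>2m+2$ and $\gamma_h=1/2$, and let $a_b$ raise $r_b$ to $-1$. Choose $r_g$ so large that the human works everywhere under $a_b$. This is possible because the value of always working grows without bound in $r_g$, while a policy that rests at a state earns at most $r_d$ from there. Then choose $r_b$ so negative that the human never works otherwise. Thus $t^b=-1$ and $t^0=t^\gamma=N-1$.

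If $t_{AI}\ge m$, policy (3) earns $D_m$ from $s_m$. Intervening once and never again earns $D_m+B_m-c$, which is larger.

If $t_{AI}<m$, policy (3) intervenes at every state from $s_m$ onward. As $N\to\infty$, its value at $s_{\lfloor N/2\rfloor}$ tends to $-c/(1-\beta)$, which is less than $L$ because $c>B_\infty$. By (2), the value of doing nothing there tends to $L$. So for large $N$, no choice of $t_{AI}$ is optimal. ∎

### C.2 Proof of Proposition 2

The proof of Theorem 1 uses only the transition probabilities and the thresholds, so it applies to the modified problem. Let $\hat V$ be the optimal value of that problem.

Since $\hat V_0\ge L\ge R_d$, raising the disengagement probability at $s_0$ back to $p_{d0}$ cannot increase any one-step value. So the original Bellman operator does not increase $\hat V$, and $V\le\hat V$.

Where $\hat\pi$ makes the human work, it earns $G_n=\hat V_n$ in both problems. Elsewhere it earns $D_n$, while $\hat V_n=L$. By (2), the gap is $L-D_n=\mu^n(L-D_0)$. ∎
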